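\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Buy}{\mathsf{Buy}}
\newcommand{\Sell}{\mathsf{Sell}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Fold}{\mathsf{Fold}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\CC}{\mathsf{CC}}
\DeclareMathOperator{\clamp}{clamp}

\title{Parallel Complexity of Continuous Double Auctions\\ for Financial Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous double auctions with price-time priority are commonly said to be inherently serial. We show when this belief can be justified, and exhibit a setting where it fails. If quantities are written in binary and the number of distinct prices is unrestricted, then deciding whether all orders get fully traded is $\PP$-complete, even for ordinary limit orders on one product with no deletions. If fill-or-kill orders are also allowed, deciding whether a given order trades is $\PP$-complete with quantities bounded by a constant. In contrast, for limit orders and deletions on any fixed number of prices, all trades can be computed in $\NC^2$, however large the quantities are. The reason is that such a list of instructions acts on the resident quantities as a map with only polynomially many affine pieces. We also derive consequences for automated checkers. With binary quantities and unrestricted prices, checking the total traded quantity of each order is $\PP$-complete, whereas a complete trade book can be checked in $\TC$.
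\end{abstract}

\section{Introduction}
\label{sec:introduction}

Exchanges match buyers with sellers in two main ways. A call auction collects orders and matches them all at once. A continuous double auction matches each order as it arrives. Natarajan, Sarswat and Singh~\cite{NSS} developed a formal theory of call auctions with multiple quantity orders, and used it to check an exchange by recomputing how much each order should have traded. They asked for a theory of continuous double auctions. Garg and Sarswat~\cite{GS22,GS24} supplied a specification and a verified $O(n\log n)$ time program.

That program handles one order after another, and practitioners regard this as unavoidable. Continuous matching is called ``intrinsically a serial process'' in~\cite{jaxlob}, and its serial nature is described in~\cite{yoon} as a hard ceiling on the throughput for a single product. However, a process that is defined sequentially may still have an outcome that can be computed in parallel. Addition with carries is a familiar example.

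In this paper, we ask whether the trades generated by a given list of orders can be computed in polylogarithmic time with polynomially many processors. For quantities written in binary, the answer depends on the number of distinct prices. If this number is unrestricted, the answer is no, unless $\PP=\NC$. If it is any fixed constant, the answer is yes. To our knowledge, neither statement was known before.

The remaining sections are arranged as follows:
Section~\ref{sec:background} recalls the trading rules and the complexity classes we use;
Section~\ref{sec:contribution} lists our results;
Section~\ref{sec:modeling} sets up the model;
Section~\ref{sec:hard} proves the hardness results;
Section~\ref{sec:parallel} gives the parallel mechanism for a fixed number of prices;
Section~\ref{sec:checking} treats the checking of exchanges;
Section~\ref{sec:conclusion} discusses earlier work and open questions.

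\section{Background}
\label{sec:background}

A request to buy is a \emph{bid} and a request to sell is an \emph{ask}. Each such \emph{limit order} has a limit price and a quantity. A bid and an ask are \emph{matchable} if the price of the bid is at least that of the ask. Of two bids, the one with the higher price is more \emph{competitive}; of two asks, the one with the lower price is. Ties go to the earlier order. This is \emph{price-time priority}.

In a continuous double auction, an incoming order trades with the matchable \emph{resident} orders of the other side, starting from the most competitive one. Each transaction is as large as the two remaining quantities permit. Whatever is left of the incoming order becomes resident, and stays so until it is traded or deleted.

We use the following notions from parallel complexity (see~\cite{GHR}). All circuit families are logspace-uniform and all reductions are logspace reductions.
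\begin{itemize}
\item \textbf{$\NC$ and $\NC^i$:} A function is in $\NC^i$ if it has Boolean circuits of bounded fan-in, polynomial size and depth $O(\log^i L)$, where $L$ is the input length. The class $\NC$ is the union of these classes.
\item \textbf{$\TC$:} These are the functions with threshold circuits of polynomial size and constant depth. Comparing and summing binary numbers are in $\TC$, and $\TC\subseteq\NC^1$.
\item \textbf{$\PP$-complete:} Such a problem is in $\NC$ only if $\PP=\NC$. An example is the evaluation of a topologically ordered circuit of NAND gates on given input values.
\end{itemize}

\section{Our Contributions}
\label{sec:contribution}

Unless stated otherwise, quantities are written in binary and the number of distinct prices is unrestricted.

\begin{itemize}
\item \textbf{Hardness:} In Theorem~\ref{thm:hard}, we show that it is $\PP$-complete to decide whether every order in a list of limit orders gets fully traded. Theorem~\ref{thm:rounds} gives an unconditional bound for algorithms that see the quantities only through signs of affine functions. With polynomially many such tests per round, they need $\Omega(\sqrt n/\log n)$ rounds for $n$ orders.

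\item \textbf{Small quantities:} The above results use quantities with about $\sqrt n$ bits. In Theorem~\ref{thm:fok}, we obtain $\PP$-completeness with bounded quantities when fill-or-kill orders are allowed as well.

\item \textbf{Parallel mechanism:} In Theorem~\ref{thm:nc}, we show that for every fixed $k$, the trades generated by limit orders and deletions on $k$ prices can be computed in $\NC^2$. The degree of our polynomial size bound is $k^{O(k)}$, so this is a classification result and not a practical program.

\item \textbf{Combinatorial result:} The mechanism rests on Theorem~\ref{thm:count}. A sequence of $n\ge2$ clamped transfers between adjacent cells in a row of $k$ cells has at most $n^{(8k)^{2k}}$ affine pieces, whatever constants it uses. The obvious bound is $3^n$.

\item \textbf{Checking for violations:} The checker of~\cite{NSS} compares the total traded quantity of each order with the correct value. In Theorem~\ref{thm:check}, we show that this check is in $\TC$ for call auctions but $\PP$-complete for continuous ones. A continuous auction can be checked in $\TC$ if the exchange reports who traded with whom.
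\end{itemize}

All proofs are given in full below. They have not been formalized in a proof assistant.

\section{Modeling Continuous Double Auctions}
\label{sec:modeling}

We follow the model of~\cite{GS22}, using the position of an instruction as both its identifier and its timestamp.

\begin{definition}[Order book]
An \emph{order book} is a list of instructions. The instructions $\Buy(p,q)$ and $\Sell(p,q)$ place a bid and an ask, respectively, with integer price $p\ge0$ and integer quantity $q>0$. The instruction $\Del(i)$ removes what remains of the earlier order at position $i$. From then on that order is called \emph{deleted}, even if nothing remained of it. An order book is \emph{plain} if it has no $\Del$ instruction.
\end{definition}

\begin{definition}[Trade book]
Process the instructions as in Section~\ref{sec:background}, starting with no resident orders. The \emph{trade book} lists the quantity traded between each bid and each ask. The order book \emph{clears} if every order gets fully traded.
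\end{definition}

\begin{definition}[Profile]
Between two instructions, let $z_p$ be the resident bid quantity at price $p$ minus the resident ask quantity at price $p$. The vector $z$ is the \emph{profile}.
\end{definition}

\emph{Description}. No resident bid is matchable with a resident ask. So each price holds orders of only one side, and all positive entries of $z$ precede all negative entries. We use the following immediate facts without further mention. If no ask is resident below $p$, then $\Buy(p,q)$ adds $q$ to $z_p$ and changes no other entry. If no bid is resident above $p$, then $\Sell(p,q)$ subtracts $q$ from $z_p$ and changes no other entry. In a plain order book, $\sum_p z_p$ is the total quantity of the bids placed so far minus that of the asks.

For $a\le b$, let $\clamp(x;a,b)=\min\{b,\max\{a,x\}\}$. The next lemma recovers the individual resident orders from the profile.

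\begin{lemma}\label{lem:remainder}
At any point between instructions, let $\beta$ be a bid with price $p$ and quantity $q$ that has been placed and is not deleted. Let $S$ be the sum of the original quantities of the bids of price $p$ that have been placed after $\beta$ and are not deleted. Then the remaining quantity of $\beta$ is $\clamp(z_p-S;0,q)$. The same holds for asks, with $-z_p$ in place of $z_p$.
\end{lemma}

\begin{proof}
Let $\rho$ be the remaining quantity. If $\rho>0$, then no later bid of price $p$ has traded: it found no matchable ask on arrival, since $\beta$ was resident, and it has been behind $\beta$ ever since. By the same reasoning, if $\rho<q$, then no earlier bid of price $p$ is resident. Hence $z_p\ge S+q$ if $\rho=q$, $z_p=S+\rho$ if $0<\rho<q$, and $z_p\le S$ if $\rho=0$. Asks are symmetric.
\end{proof}

\section{Hardness of Price-Time Matching}
\label{sec:hard}

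The main result of this section is the following.

\begin{theorem}\label{thm:hard}
It is $\PP$-complete to decide whether a plain order book clears, when quantities are written in binary and the number of prices is unrestricted.
\end{theorem}

One would like to store the wires of a circuit at different prices. The difficulty is that an order cannot skip a better price, so two stored values cannot simply be moved past each other. We instead keep the whole computation in a single number $x$, and store many copies $x,-x,x,-x,\dots$ at consecutive prices. Trades between neighboring prices then replace $x$ by $|x-c|$, at the cost of one copy.

Given integers $x_0\ge0$ and $c_1,\dots,c_m>0$, their \emph{folding sequence} is defined by $x_t=|x_{t-1}-c_t|$. We need two lemmas.

\begin{lemma}\label{lem:circuit}
From a NAND circuit with given input values, one can compute in logspace integers $x_0,c_1,\dots,c_m$ whose folding sequence ends with $x_m=2$ if the output is true, and with $x_m=0$ otherwise.
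\end{lemma}

\begin{lemma}\label{lem:book}
From integers $x_0,c_1,\dots,c_m$ with $m\ge1$ and $x_m\in\{0,2\}$, one can compute in logspace a plain order book, with $m+1$ prices and at most $10m^2$ orders, that clears if and only if $x_m=2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Running the auction takes polynomial time. The two lemmas together reduce circuit evaluation to our problem.
\end{proof}

\subsection{From Circuits to Folding}

The folding sequence is the load difference in greedy list scheduling on two machines, which Helmbold and Mayr~\cite{HM} proved $\PP$-complete. Lemma~\ref{lem:circuit} is a form of their result. We include a proof because we need the exact final values.

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Number the inputs and gates $1,\dots,T$ in topological order, with the output last. Let $v_j$ be $1$ if node $j$ is true and $-1$ otherwise. For an input, let $d_j$ be the constant $v_j$. For the NAND of nodes $i$ and $i'$, let $d_j=1-v_i-v_{i'}$. In both cases $d_j\in\{-1,1,3\}$, the sign of $d_j$ is $v_j$, and $\varepsilon_j:=d_j-2v_j$ is $1$ or $-1$. Also let $d_{T+1}=1+v_T$.

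Write these expressions as $d_l=e_l+\sum_{i<l}a_{il}v_i$. The coefficients can be read off the input, and $|e_l|+\sum_i|a_{il}|\le3$. For $1\le j\le T+1$, put
\[
h_j=4^{T+1-j},\qquad u_j=\sum_{l=j}^{T+1}h_l\Bigl(e_l+\sum_{i<j}a_{il}v_i\Bigr).
\]
Take $m=2T$, $x_0=|u_1|$, and
\[
c_{2j-1}=2h_j-\sum_{l>j}a_{jl}h_l,\qquad c_{2j}=h_j\qquad(1\le j\le T).
\]
These numbers do not depend on the values of the gates and can be computed in logspace. Since $3\sum_{l>j}h_l<h_j$, the numbers $c_t$ are positive, $|u_{j+1}|<h_j$, and $u_j$ has the sign $v_j$ of its leading term $d_jh_j$, for all $j\le T$.

Suppose that $x_{2j-2}=|u_j|=v_ju_j$. Then
\[
x_{2j-1}=|u_j-v_jc_{2j-1}|=|\varepsilon_jh_j+u_{j+1}|=h_j+\varepsilon_ju_{j+1},
\]
and so $x_{2j}=|u_{j+1}|$. By induction, $x_m=|u_{T+1}|=1+v_T$.
\end{proof}

\subsection{From Folding to Limit Orders}

We use the prices $0,\dots,m$ and a large integer $W$.

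\begin{definition}[Stored vector]
Let $r\in\mathbb Z^{m+1}$ satisfy $\sum_p|r_p|<W$. The profile \emph{stores $r$ with cursor $j$} if $z_p=r_p+W$ for $p\le j$ and $z_p=r_p-W$ for $p>j$.
\end{definition}

Thus the prices up to the cursor hold bids and the higher prices hold asks. For $j<m$, the order $\Buy(j+1,2W)$ moves the cursor from $j$ to $j+1$. For $j\ge1$ and $|d|<W$, the order $\Sell(j,2W+d)$ moves it from $j$ to $j-1$ and subtracts $d$ from $r_j$, provided the new vector still satisfies $\sum_p|r_p|<W$. Two short lists of orders do the real work:
\begin{align*}
\Neg(j)&=[\Sell(j-1,W),\ \Buy(j,W)],\\
\Pos(j)&=[\Sell(j,W),\ \Sell(j-1,W),\ \Buy(j-1,W),\ \Buy(j,W)].
\end{align*}

\begin{lemma}\label{lem:move}
Suppose that $r$ is stored with cursor $j\ge1$. Then $\Neg(j)$ moves the amount $\min\{r_j,0\}$ from $r_j$ to $r_{j-1}$, and $\Pos(j)$ moves the amount $\max\{r_j,0\}$ from $r_j$ to $r_{j-1}$. Neither changes the cursor or the other entries, and neither increases $\sum_p|r_p|$.
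\end{lemma}

\begin{proof}
There are only bids below $j-1$ and only asks above $j$, so only the pair $(z_{j-1},z_j)$ changes. Write it as $(W+a,W+b)$, where $|a|+|b|<W$.

The first order of $\Neg(j)$ is filled at price $j$ if $b\ge0$. Otherwise it exhausts price $j$ and takes $-b$ units at price $j-1$. This leaves $(W+a+\min\{b,0\},\ \max\{b,0\})$. The second order adds $W$ to $z_j$.

The first order of $\Pos(j)$ leaves $(W+a,b)$. The second takes $\max\{b,0\}$ units at price $j$, and the rest of its quantity is subtracted from $z_{j-1}$. This leaves $(a+\max\{b,0\},\ \min\{b,0\})$. The third order adds $W$ to $z_{j-1}$, making it positive, and then the fourth adds $W$ to $z_j$.

The last claim is the triangle inequality.
\end{proof}

\begin{definition}[The order book $\Fold$]
Let $C=\sum_tc_t$ and fix an integer $W\ge m(x_0+C)+2$. The order book has three parts.
\begin{enumerate}
\item Place $\Buy(0,W)$, and then $\Buy(p,W+(-1)^{p-1}x_0)$ for $p=1,\dots,m$.
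\item For $t=1,\dots,m$, place the following \emph{round} of orders.
\begin{enumerate}
\item For $p=m,\dots,1$, place $\Sell(p,2W+(-1)^{p-1}c_t)$.
\item For $p=1,\dots,m$, place $\Buy(p,2W)$, followed by $\Neg(p)$ if $p$ is odd and by $\Pos(p)$ if $p$ is even.
\end{enumerate}
\item Let $Z$ be the total quantity of the bids placed so far minus that of the asks, and let $Z_0=W+(x_0-C)/2-1$. Place $\Sell(1,Z-Z_0)$ and $\Sell(0,Z_0)$.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of Lemma~\ref{lem:book}]
We use $\Fold$ with the smallest allowed $W$. It has at most $6m^2+m+3\le10m^2$ orders and can be computed in logspace.

Part 1 stores a vector with $\sum_p|r_p|=mx_0$, and round $t$ increases this sum by at most $mc_t$. So the sum stays below $W$ throughout. We claim that after $t$ rounds the cursor is at $m$ and
\[
r_p=(-1)^{p-1}x_t\quad(1\le p\le m-t),\qquad r_0=\tfrac12(x_0-c_1-\dots-c_t-x_t).
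\]
This holds for $t=0$. In round $t$, let $y=x_{t-1}-c_t$. Step (a) brings the cursor to $0$ and leaves $r_p=(-1)^{p-1}y$ for $1\le p\le m-t+1$. In step (b), each entry $r_p$ gives a part to $r_{p-1}$ before it receives a part of $r_{p+1}$. By Lemma~\ref{lem:move}, there are three cases.
\begin{itemize}
\item An odd $p\le m-t$ keeps $\max\{y,0\}$ and receives $\max\{-y,0\}$. The sum is $|y|=x_t$.
\item An even $p$ with $2\le p\le m-t$ keeps $\min\{-y,0\}$ and receives $\min\{y,0\}$. The sum is $-x_t$.
\item The entry $r_0$ receives $\min\{y,0\}=(x_{t-1}-c_t-x_t)/2$.
\end{itemize}
This proves the claim.

After Part 2, every price holds bids, their total quantity is $Z$, and $z_0=Z_0+1-x_m/2$. In particular, $Z_0$ is an integer and $Z_0\le z_0<Z$. Also $Z_0>0$ by the choice of $W$, so the last two orders have positive integer quantities.

If $x_m=2$, the bids at positive prices total exactly $Z-Z_0$. The last two orders are then fully traded and leave no resident order, so the order book clears. If $x_m=0$, those bids total $Z-Z_0-1$, and one unit of $\Sell(1,Z-Z_0)$ is never traded.
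\end{proof}

\subsection{An Unconditional Lower Bound}

A \emph{linear test algorithm with $P$ processors} knows the side and the price of every order. In each round it chooses at most $P$ affine functions of the quantities, depending on the earlier answers, and learns their signs. All other computation is free. The usual matching algorithm is of this kind, since it only adds, subtracts and compares quantities. We count breakpoints along a line of inputs, as in parametric lower bounds~\cite{mulmuley}.

\begin{theorem}\label{thm:rounds}
A linear test algorithm with $P\ge1$ processors needs at least $m/\log_2(2P+1)$ rounds in the worst case to decide whether a plain order book with $m+1$ prices and at most $10m^2$ orders clears.
\end{theorem}

\begin{proof}
Take $c_t=2^{m+1-t}$ and $x_0=2\theta$, where $\theta\in\{0,\dots,2^m\}$. By induction, $x_t$ is even, $x_t\le2^{m+1-t}$, and $x_t\equiv x_{t-1}-c_t\pmod4$. So $x_m$ alternates between $0$ and $2$ as $\theta$ increases.

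Build $\Fold$ with the same $W$ for all $\theta$. Its quantities are affine functions of $\theta$. The values of $\theta$ that are consistent with given answers form an interval, and one round splits an interval into at most $2P+1$ intervals. At the end, no interval can contain two consecutive integers. Hence $d$ rounds suffice only if $(2P+1)^d>2^m$.
\end{proof}

\subsection{Small Quantities}

\emph{Remark}. Large quantities are needed in Theorem~\ref{thm:hard}, unless $\PP$ equals the comparator circuit class $\CC$ of Mayr and Subramanian~\cite{MS}. Indeed, for quantities in unary, their simulation of greedy matching applies. Give each unit a wire, holding $1$ for an untraded bid unit and $0$ for an untraded ask unit. An attempted trade between two units puts the AND of their wires on the bid wire and the OR on the ask wire. Let each incoming unit attempt a trade with all earlier matchable units that are not deleted, in order of competitiveness. The resulting comparator circuit determines which units get traded.

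One further common order type removes this need. A \emph{fill-or-kill} ask is processed as an ordinary ask if it can be fully traded on arrival, and is discarded otherwise.

\begin{theorem}\label{thm:fok}
There is a constant $q^*$ such that the following is $\PP$-complete: given a list of limit orders and fill-or-kill asks, with unrestricted prices and all quantities at most $q^*$, decide whether the last order trades.
\end{theorem}

\begin{proof}
The problem is clearly in $\PP$. For hardness, store a bit $r_p$ at each price, with $z_p=r_p+2$ up to the cursor and $z_p=r_p-2$ above it. Orders of quantity $4$ move the cursor. Let the cursor be at $j\ge1$. We place orders only at the prices $j-1$ and $j$, so only $y=z_{j-1}$ and $y'=z_j$ change.

First suppose that $y'\le0$. Ordinary orders at price $j-1$ add any constant to $y$. A fill-or-kill ask of quantity $q$ at that price subtracts $q$ exactly when $y\ge q$. By adding constants before and after it, we can subtract any $q>0$ exactly when $y\ge\theta$, for any integer $\theta$. This lets us apply to $y$ any map $\varphi$ from a finite set $D\subset\mathbb Z$ to $\mathbb Z$. Choose an integer $K>\max\varphi-\min D$. For each $\theta\in D$ in decreasing order, subtract $\theta-\varphi(\theta)+K$ if $y\ge\theta$. Exactly one subtraction takes place, since it sends $y$ below $\min D$. Then add $K$.

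We can now replace two adjacent bits $(a,b)$ by any two bits $(f,g)$ that are functions of them. Start from $(y,y')=(a+2,b+2)$.
\begin{enumerate}
\item Place $\Sell(j,4)$, map $y$ to $2a+1$, and place $\Buy(j,2)$. The pair is $(2a+1,b)$.
\item Place $\Sell(j-1,1)$. The pair is $(2a+b,0)$.
\item Map $y$ to $f$ if $g=1$ and to $-2-f$ if $g=0$. Place $\Buy(j,1)$. The pair is $(f,1)$ or $(-1-f,0)$, respectively. So $y'=g$, and $y$ determines $f$.
\item Place $\Sell(j,2)$, map $y$ to $f+2$, and place $\Buy(j,4)$. The pair is $(f+2,g+2)$.
\end{enumerate}
There are finitely many maps on two bits, so all these quantities are bounded by a constant.

Give each node of a NAND circuit its own price, with the output at the highest price $m$, and load the input values by placing bids. Adjacent swaps, copies and NAND operations evaluate the gates in turn. Finally, move the cursor to $m$ and place $\Sell(m,2)$ and $\Sell(m,1)$. The last order trades exactly when the output is true. This list can be produced in logspace.
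\end{proof}

\section{A Parallel Matching Mechanism for Few Prices}
\label{sec:parallel}

The order book $\Fold$ uses up one price in each round. A few prices can already hold arbitrarily many bits, so one might expect a better construction to reuse them. The main result of this section shows that no fixed number of prices suffices for $\PP$-hardness, unless $\PP=\NC$.

\begin{theorem}\label{thm:nc}
For every fixed $k$, the trade book of an order book with at most $k$ distinct prices can be computed in $\NC^2$. The order book may contain $\Buy$, $\Sell$ and $\Del$ instructions, with arbitrary quantities written in binary.
\end{theorem}

The idea is to compute, for every part of the order book at once, how that part would act on every possible profile. We must show that this action has a description of polynomial size.

\subsection{Transfer Programs}

\begin{definition}[Transfer program]
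A \emph{state} of width $w$ is a vector $z\in\mathbb R^w$, viewed as a row of cells. A \emph{gate} $(i,j,a,b)$ has a cell $i$, a target $j$ that is either a cell adjacent to $i$ or the symbol $\bot$, and thresholds $a\le b$, where $a\in\mathbb R\cup\{-\infty\}$ and $b\in\mathbb R\cup\{\infty\}$. It \emph{reads} cell $i$, subtracts $u=\clamp(z_i;a,b)$ from $z_i$, and adds $u$ to $z_j$ unless $j=\bot$. A \emph{program} is a list of gates.
\end{definition}

\begin{definition}[Trace]
The \emph{outcome} of a gate is \emph{low} if $z_i\le a$, \emph{full} if $a<z_i\le b$, and \emph{high} if $z_i>b$. A \emph{run} starts from any state $z(0)\in\mathbb R^w$, and $z(t)$ is its state after $t$ gates. Its list of outcomes is a \emph{trace} of the program.
\end{definition}

\emph{Description}. A low or high outcome moves a constant, and a full outcome moves the whole content of the cell. The gate $(i,\bot,-c,-c)$ adds $c$ to $z_i$ and is never full. The gate $(i,\bot,-\infty,\infty)$ resets $z_i$ to zero and is always full.

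To follow the contents of the cells, we put \emph{markers} on them. When a gate $(i,j,a,b)$ is full, all markers on $i$ move to $j$, or are removed if $j=\bot$. Markers do not move otherwise. Put one marker on each cell at time $s$. By induction on $t\ge s$,
\begin{equation}\label{eq:affine}
z_i(t)=\gamma_i+\sum_{l\in J_i}z_l(s),
\end{equation}
where $J_i$ is the set of cells whose markers are on $i$ at time $t$. The sets $J_i$ are disjoint. For a given program, these sets and the constants $\gamma_i$ depend only on the outcomes of gates $s+1,\dots,t$.

We need the following two results for Theorem~\ref{thm:nc}. Only the relative order of prices matters, so we rename the prices to lie in $\{1,\dots,k\}$.

\begin{lemma}\label{lem:program}
Each instruction of an order book with $k$ prices can be replaced by $k+1$ gates of width $k$, with integer thresholds, so that the run from the zero state is at the current profile after each instruction. The gates can be computed in $\TC$.
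\end{lemma}

\begin{theorem}\label{thm:count}
For $n\ge2$, a program of width $k\ge1$ with at most $n$ gates has at most $n^{(8k)^{2k}}$ traces.
\end{theorem}

We first derive the main theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take the program of Lemma~\ref{lem:program}, and let $n$ be its number of gates. Consider a segment of consecutive gates and a list of outcomes for them. By~\eqref{eq:affine}, a start state $x$ produces these outcomes exactly when certain sums $\sum_{l\in J}x_l$ lie in certain intervals. It suffices to keep one interval for each $J\subseteq\{1,\dots,k\}$. The \emph{record} of the list consists of the outcomes, these $2^k$ intervals, and the affine map~\eqref{eq:affine} of the whole segment. All numbers in it have polynomial length, since a gate increases $\sum_i|\gamma_i|$ by at most twice the absolute value of a threshold.

Two records of adjacent segments are combined by substituting the first affine map into the second record and intersecting intervals. As the sets $J_i$ are disjoint, the new conditions again concern sums over subsets. The combined list is a trace exactly when these conditions have a real solution. They form a system of a bounded number of strict and non-strict inequalities in $k$ variables, with coefficients $0$ and $\pm1$. Fourier--Motzkin elimination decides this with a bounded number of additions and comparisons. So combining and testing two records is in $\NC^1$.

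Build a balanced binary tree over the gates. At each node, list the records of all traces of its segment. A leaf has at most three. At an inner node, combine all pairs of records from the two children in parallel, discard those that are not traces, and pack the others by counting. By Theorem~\ref{thm:count}, every list has polynomial length. So each of the $O(\log n)$ levels is computed in $\NC^1$.

At the root, select the record whose conditions hold at $x=0$. It gives the actual outcomes, so every gate is now a known affine map. Composing these maps in balanced trees, one for each prefix, gives all the profiles in $\NC^2$. Lemma~\ref{lem:remainder} then gives the remaining quantity of every order after every instruction. The quantity that an incoming order trades with a resident order is the drop in the remaining quantity of the latter.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
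For $\Buy(p,q)$, add $q$ to cell $1$ and apply the gates $(j,j+1,0,q)$ for $j=1,\dots,p-1$. Let $z$ be the old profile, and let $q_j$ be the quantity of the bid that remains after it trades with the asks below price $j$. We show by induction that cell $j$ holds $z_j+q_j$ when it is reached. This holds for $j=1$. If $z_j>0$, there are no asks up to price $j$, so $q_j=q_{j+1}=q$, and the gate moves $q$. If $z_j\le0$, the gate moves $\max\{z_j+q_j,0\}=q_{j+1}$ and leaves $\min\{z_j+q_j,0\}$. In both cases cell $j$ gets its correct new value. Finally, cell $p$ holds $z_p+q_p$, as required.

For $\Sell(p,q)$, symmetrically, subtract $q$ from cell $k$ and apply $(j,j-1,-q,0)$ for $j=k,\dots,p+1$.

For the first deletion of a bid, take $p$, $q$ and $S$ from Lemma~\ref{lem:remainder}. Apply $(p,\bot,S,S+q)$ and add $S$ to cell $p$. For an ask, apply $(p,\bot,-S-q,-S)$ and subtract $S$ from cell $p$. A repeated deletion does nothing. The number $S$ is a sum of quantities in the order book and does not depend on the trades, so it can be computed in $\TC$. We pad each list to length $k+1$ with gates that add zero.
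\end{proof}

\subsection{Counting Traces}

It remains to prove Theorem~\ref{thm:count}. Fix $n\ge2$. In a given run, put one marker on each cell at time $s$, and let $R(s,t)$ be the set of cells that are occupied at time $t$. Then $R(t,t)$ contains every cell, and
\begin{equation}\label{eq:rank}
R(s,t)\subseteq R(s+1,t)\ \text{ for }s<t,\qquad |R(s,t+1)|\le|R(s,t)|.
\end{equation}
The \emph{rank} of a run, or of its trace, is $|R(0,t)|$ at the final time $t$. By~\eqref{eq:rank}, every $|R(s,t)|$ is at least the rank.

For $0\le r\le w$, let $N(w,r)$ be the largest number of traces of rank at least $r$ that a program of width $w$ with at most $n$ gates can have. The empty program shows that $N(w,r)\ge1$, and $N(0,0)=1$. By convention, $N(w,w+1)=1$ and $N(w,-1)=N(w,0)$.

\begin{lemma}\label{lem:recurrence}
For $w\ge1$ and $0\le r\le w$,
\[
N(w,r)\le\bigl(9n^2\cdot N(w,r+1)\cdot N(w-1,r-1)\bigr)^w.
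\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We show that $N(w,r)\le n^{(8k)^{\mu}}$ for $0\le r\le w\le k$, by induction on $\mu=2w-r$. The case $w=0$ is clear. For $w\ge1$, each of the two values of $N$ on the right of Lemma~\ref{lem:recurrence} is either $1$ by convention or has a smaller $\mu$. As $9n^2\le n^6$, the resulting exponent is at most $k\bigl(6+2(8k)^{\mu-1}\bigr)\le(8k)^\mu$. Now take $w=k$ and $r=0$.
\end{proof}

To prove Lemma~\ref{lem:recurrence}, we divide the runs into few classes so that the path of a leftmost marker is shared by a whole class. Removing the cell of that marker then leaves a narrower program. We use three lemmas. The first says that two runs rarely overtake each other in the lexicographic order.

\begin{lemma}\label{lem:flips}
Let $\delta(t)=z(t)-z'(t)$ be the difference of two runs of a program of width $w$. There are no times $t_0<\dots<t_w$ at which the vectors $\delta(t_i)$ are nonzero and their first nonzero entries alternate in sign.
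\end{lemma}

\begin{proof}
A \emph{pattern} of a vector is an alternating word of signs that occurs as the signs of a subsequence of its nonzero entries. We claim that every pattern of $\delta(t+1)$ is a pattern of $\delta(t)$.

The function $\clamp$ is nondecreasing and $1$-Lipschitz. So a gate reading cell $i$ moves the amount $\theta\delta_i$ of the difference, for some $\theta\in[0,1]$. View this as splitting $\delta_i$ into two neighboring entries $\theta\delta_i$ and $(1-\theta)\delta_i$, with $\theta\delta_i$ on the side of the target, and then deleting $\theta\delta_i$ or merging it with the target. Splitting creates no pattern, since the two parts are adjacent and do not have opposite signs. Deleting creates none. Merging two adjacent entries creates none, since a nonzero sum has the sign of one of its terms. This proves the claim.

Let $\lambda(t)$ be the length of a longest pattern of $\delta(t)\ne0$. A longest pattern starts with the sign of the first nonzero entry, since otherwise that entry would extend it. So if times $t_0<\dots<t_w$ as in the statement existed, a longest pattern at time $t_{i+1}$ would be a pattern at time $t_i$ that can be extended. Thus $\lambda(t_0)>\dots>\lambda(t_w)$, which is impossible as $1\le\lambda\le w$.
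\end{proof}

Whenever $R(0,t)\ne\emptyset$, let $\ell(t)=\min R(0,t)$ be the cell of the leftmost marker. We call $(z_1(t),\dots,z_{\ell(t)-1}(t))$ the \emph{prefix} of the run at time $t$. The second lemma says that there are few prefixes.

\begin{lemma}\label{lem:prefix}
Fix a program of width $w$ with at most $n$ gates. The runs of rank at least $r$ give at most $2n^2N(w,r+1)$ pairs $(t,\pi)$, where $t$ precedes the final time and $\pi$ is a prefix at time $t$.
\end{lemma}

\begin{proof}
If $R(0,t)$ contains every cell, the prefix is empty. This gives at most $n$ pairs. Otherwise, let $s$ be the largest time with $R(s,t)=R(0,t)$. Then $s<t$, and $R(s+1,t)$ strictly contains $R(0,t)$. So the outcomes of gates $s+2,\dots,t$ form a trace of rank at least $r+1$ of this possibly empty segment. Given $s$ and $t$, there are therefore at most $3N(w,r+1)$ possibilities for the outcomes of gates $s+1,\dots,t$.

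These outcomes determine $R(s,t)$, and hence $\ell(t)$. The cells left of $\ell(t)$ lie outside $R(s,t)$, so by~\eqref{eq:affine} their values are determined as well. There are at most $n^2/2$ choices of $(s,t)$, and the total is at most $n+\frac32n^2N(w,r+1)\le2n^2N(w,r+1)$.
\end{proof}

The third lemma removes the cell of a marker whose path is known.

\begin{lemma}\label{lem:wall}
Fix a program of width $w$ with at most $n$ gates, times $s\le t$, and a set of runs of rank at least $r$. Put a special marker on a fixed cell at time $s$. Suppose that in all these runs it survives until time $t$ along the same path, and that the gates which read its cell during this period have the same outcomes. Then the outcomes of gates $s+1,\dots,t$ take at most $N(w-1,r-1)$ values over these runs.
\end{lemma}

\begin{proof}
Call the cell that currently holds the special marker \emph{special}. The other cells, in their order, form a row of width $w-1$. We obtain a program for this row by rewriting each of the gates $s+1,\dots,t$.
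\begin{itemize}
\item If the gate reads a cell that is not special, keep it. If its target is special, replace the target by $\bot$.
\item If it reads the special cell and is low or high, it moves a known constant. Replace it by a gate that adds this constant to the target, or omit it if the target is $\bot$.
\item If it reads the special cell $i$ and is full, its target is a neighbor $j$, since the marker survives. Cell $j$ becomes special, and cell $i$, which now holds zero, takes its place in the row. Replace the gate by a reset of that place.
\end{itemize}
The new program is the same for all the runs, and its trace determines the original outcomes. Its markers move as the original ones do, except that a marker is removed when it meets the special marker. In the original program such a marker stays on the special cell from then on. So the new trace has rank $|R(s,t)|-1\ge r-1$.
\end{proof}

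Finally, we use the Sauer--Shelah lemma~\cite{sauer,shelah}: if a set of vectors in $\{0,1\}^T$ does not take all $2^{w+1}$ values on any $w+1$ coordinates, then it has at most $\sum_{i\le w}\binom Ti\le(T+1)^w$ elements.

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Fix a program of width $w$ and consider its runs of rank at least $r$.

\emph{Step 1: forming the classes.} Take a pair $(t,\pi)$ from Lemma~\ref{lem:prefix}. Let $l-1$ be the length of $\pi$, and let $a,b$ be the thresholds of gate $t+1$. For each $c\in\{-\infty,a,b,\infty\}$, form the test
\[
\text{``}(z_1(t),\dots,z_l(t))\text{ is lexicographically greater than }(\pi,c)\text{''}.
\]
These four tests can be applied to any run. They determine whether its first $l-1$ cells at time $t$ equal $\pi$, and if so, whether $z_l(t)>a$ and whether $z_l(t)>b$. In total there are $T\le8n^2N(w,r+1)$ tests. Put two runs in the same class if they agree on all of them.

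If one run passes a test at time $t$ and another fails it, then the state of the first at time $t$ is lexicographically greater. Sort any $w+1$ tests by time. Two runs cannot answer them with $1,0,1,\dots$ and $0,1,0,\dots$, respectively: the times would have to be distinct, and this would contradict Lemma~\ref{lem:flips}. So there are at most $(T+1)^w\le(9n^2N(w,r+1))^w$ classes.

\emph{Step 2: counting the traces in a class.} For a run, let $\tau$ be the last time at which $R(0,\tau)\neq\emptyset$. Choose a run of the class with the largest $\tau$, and let $\tau$ and $\ell(t)$ refer to this run. Its prefixes are among those tested. Hence, for $t\le\tau$, whenever gate $t+1$ reads cell $\ell(t)$, it has the same outcome in every run of the class.

Markers move only to adjacent cells, and the markers on a cell move together. So a leftmost marker remains leftmost until it is removed. As there are $w$ markers, the times $0,\dots,\tau$ split into at most $w$ consecutive intervals $[s,t]$, on each of which $\ell$ is the path of a single marker. Unless $t$ is the final time, gate $t+1$ reads $\ell(t)$ and removes that marker, so its outcome is common to the class.

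The motion of a marker depends only on the outcomes of the gates that read its cell. By induction on time, a marker put on $\ell(s)$ at time $s$ therefore follows $\ell$ until time $t$ in every run of the class, with the same outcomes. Lemma~\ref{lem:wall} leaves at most $N(w-1,r-1)$ possibilities for each interval.

If $\tau$ is not the final time, then $R(0,\tau+1)$ is empty in every run of the class, by our choice of run. By~\eqref{eq:affine}, the first $\tau+1$ outcomes then determine $z(\tau+1)$ and all later outcomes. So the class has at most $N(w-1,r-1)^w$ traces. Multiplying by the number of classes proves the lemma.
\end{proof}

\section{Checking for Violations}
\label{sec:checking}

For call auctions, the specification in~\cite{NSS} asks for a matching that has the largest volume among those with a single trade price respecting the limit prices of the traded orders. The matching must also be \emph{fair}: an order trades only if all more competitive orders of its side are fully traded. It is shown there that such a matching exists, and that the total traded quantity of each order is the same in all such matchings. This is why their checker compares these totals. The same check behaves very differently in the continuous setting.

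\begin{theorem}\label{thm:check}
Let quantities be written in binary and the number of prices be unrestricted. Given the instructions and a report from the exchange, deciding whether the report is correct is
\begin{enumerate}[label=(\alph*)]
\item in $\TC$ for a call auction, if the report gives the total traded quantity of each order;
\item $\PP$-complete for a continuous double auction, if the report gives these totals;
\item in $\TC$ for a continuous double auction, if the report gives the trade book.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are simple observations, included for contrast with (b).

\begin{proof}
(a) The largest volume at trade price $p$ is the smaller of the total quantity of bids priced at least $p$ and that of asks priced at most $p$. Let $V$ be its maximum, for which it suffices to try the limit prices. In a fair matching of volume $V$, an order of quantity $q$ trades $\clamp(V-S;0,q)$, where $S$ is the total quantity of the more competitive orders of its side. All of this needs only sums and comparisons.

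(b) The problem is in $\PP$. The report that every order is fully traded is correct exactly when the order book clears, so Theorem~\ref{thm:hard} applies.

(c) Attribute each reported transaction to the later of its two orders. Let $\rho_t(\omega)$ be the remaining quantity of the order $\omega$ just before instruction $t$, according to the report. It is zero if $\omega$ is not yet placed or is deleted. Otherwise it is the quantity of $\omega$ minus its reported transactions attributed to earlier instructions. For each order of quantity $q$ at a position $t$, and each earlier order $\omega$ of the other side, check that their reported quantity is zero if they are not matchable, and otherwise equals
\[
\min\Bigl\{\rho_t(\omega),\ \max\Bigl\{0,\ q-\sum_{\omega'\text{ more competitive than }\omega}\rho_t(\omega')\Bigr\}\Bigr\}.
\]
If the report is correct before instruction $t$, these are exactly the transactions of instruction $t$. By induction, all checks pass if and only if the report is correct. They can be made simultaneously, using only sums and comparisons.
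\end{proof}

\section{Related Works and Future Direction}
\label{sec:conclusion}

Following~\cite{NSS}, Garg and Sarswat~\cite{GS22} showed that three natural properties determine the trades of a continuous double auction. Our results on limit orders and deletions thus apply to every program that meets their specification. They also obtained $\Theta(n\log n)$ sequential bounds for continuous auctions, with the lower bound coming from sorting~\cite{GS24}, and studied the sequential complexity of call auctions~\cite{GS25}. These bounds do not address parallel time. Existing simulators run separate order books in parallel~\cite{jaxlob}, or clear call auctions by parallel prefix sums~\cite{kinetic}. Weinberger~\cite{weinberger} simulates register machines with several securities and a routing system that places new orders depending on earlier executions. In Theorem~\ref{thm:hard}, there is one product and the list of orders is fixed in advance.

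As noted, the hardness of the folding recurrence is due to Helmbold and Mayr~\cite{HM}; what we add is its simulation by limit orders. Lemma~\ref{lem:flips} is an instance of the classical variation diminishing principle, which Smillie~\cite{smillie} applied to differences of solutions of tridiagonal differential equations. We have not seen it used to bound the number of pieces of a composition of piecewise affine maps.

Two questions remain open. The first concerns limit orders with quantities in unary and unrestricted prices. This case lies in $\CC$, and we do not know whether it is in $\NC$. The second is the true dependence on the number $k$ of prices. The proof of Theorem~\ref{thm:rounds} exhibits exponentially many traces in $k$, while Theorem~\ref{thm:count} allows $n^{k^{O(k)}}$. A mechanism whose total work is polynomial independently of $k$, and whose parallel time is polynomial in $k$ and the logarithm of the input length, would be a significant step towards practical parallel matching.

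\begin{thebibliography}{99}

\bibitem{jaxlob}
Sascha Frey et al.
\newblock JAX-LOB: A GPU-accelerated limit order book simulator to unlock large scale reinforcement learning for trading.
\newblock arXiv:2308.13289, 2023.

\bibitem{GS22}
Mohit Garg and Suneel Sarswat.
\newblock The design and regulation of exchanges: A formal approach.
\newblock In {\em FSTTCS 2022}, volume 250 of {\em LIPIcs}, pages 39:1--39:21, 2022.

\bibitem{GS24}
Mohit Garg and Suneel Sarswat.
\newblock Efficient and verified continuous double auctions.
\newblock arXiv:2412.08624, 2024.

\bibitem{GS25}
Mohit Garg and Suneel Sarswat.
\newblock The exchange problem.
\newblock In {\em AFT 2025}, volume 354 of {\em LIPIcs}, article 25, 2025.

\bibitem{GHR}
Raymond Greenlaw, H.~James Hoover, and Walter~L. Ruzzo.
\newblock {\em Limits to Parallel Computation: P-Completeness Theory}.
\newblock Oxford University Press, 1995.

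\bibitem{HM}
David Helmbold and Ernst~W. Mayr.
\newblock Fast scheduling algorithms on parallel computers.
\newblock In {\em Advances in Computing Research}, volume~4. JAI Press, 1987.

\bibitem{kinetic}
Shakya Jayakody and Prarthinie Jayakody.
\newblock KineticSim: A lightweight, high-performance execution engine for real-time market simulators.
\newblock arXiv:2606.21784, 2026.

\bibitem{MS}
Ernst~W. Mayr and Ashok Subramanian.
\newblock The complexity of circuit value and network stability.
\newblock {\em Journal of Computer and System Sciences}, 44(2):302--323, 1992.

\bibitem{mulmuley}
Ketan Mulmuley.
\newblock Lower bounds in a parallel model without bit operations.
\newblock {\em SIAM Journal on Computing}, 28(4):1460--1509, 1999.

\bibitem{NSS}
Raja Natarajan, Suneel Sarswat, and Abhishek~Kr Singh.
\newblock Verified double sided auctions for financial markets.
\newblock In {\em ITP 2021}, volume 193 of {\em LIPIcs}, pages 28:1--28:18, 2021. arXiv:2104.08437.

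\bibitem{sauer}
Norbert Sauer.
\newblock On the density of families of sets.
\newblock {\em Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{shelah}
Saharon Shelah.
\newblock A combinatorial problem; stability and order for models and theories in infinitary languages.
\newblock {\em Pacific Journal of Mathematics}, 41(1):247--261, 1972.

\bibitem{smillie}
John Smillie.
\newblock Competitive and cooperative tridiagonal systems of differential equations.
\newblock {\em SIAM Journal on Mathematical Analysis}, 15(3):530--534, 1984.

\bibitem{weinberger}
Edward~D. Weinberger.
\newblock Pragmatic information, computation, and the efficient market hypothesis.
\newblock arXiv:2608.28803, 2026.

\bibitem{yoon}
Jake Yoon.
\newblock The world's fastest matching engine algorithm.
\newblock arXiv:2606.01183, 2026.

\end{thebibliography}

\end{document}
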